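# Exact Posteriors of Stiff Probabilistic ODE Solvers at Nearly Classic Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic ODE solvers return a Gaussian posterior over the solution. The variants with proven stability on stiff problems compute it at a cost that is cubic in the dimension $d$, and the scalable variants change the posterior. We prove that the exact posterior is nearly as cheap as a classic numerical solution.

For probabilistic exponential integrators on $N$ quasi-uniform steps, the posterior mean, a joint sample or a covariance–vector product costs $O(\log(1/\varepsilon))$ passes of a classic exponential integrator at accuracy $\varepsilon$. For the standard EK1 solver it costs $O(\log^2N\log(N/\varepsilon))$ passes of the implicit Euler method. Both bounds hold for every order, including on oscillatory problems, with constants independent of dimension and stiffness. For non-linear problems, one more logarithmic factor gives the global maximum a posteriori estimate and its Gaussian posterior. The filtering means admit no such algorithm: computing them to high accuracy can require $\Omega(N\min\{N,d\})$ queries to the Jacobians.

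## 1 Introduction

Probabilistic numerical methods treat the simulation of a dynamical system as an inference problem. For ordinary differential equations (ODEs), the established methods are the *ODE filters*, which condition a Gauss–Markov process on the equation holding at grid points [1, 2]. Two families are suited to stiff problems: the A-stable EK1 with an integrated Wiener prior [2], and the L-stable probabilistic exponential integrators of Bosch, Hennig and Tronarp [3].

Both propagate dense covariances, at $O(d^3)$ operations and $O(d^2)$ memory per step. A classic stiff solver needs only a few linear solves or matrix-exponential actions per step, and these often cost close to $O(d)$. The two limitations identified in [3] are precisely this cubic scaling and the need to form matrix exponentials.

Existing scalable filters give up the posterior. Krämer et al. [4] obtain linear cost by dropping the Jacobian or keeping only its diagonal, which weakens stability. The closest work is the matrix-free EK1 of Bosch [5]. It keeps the Jacobian but replaces each covariance by a block-diagonal Monte Carlo estimate. Its linear cost presumes a bounded number of inner iterations, and its stability at finite sample size is left open.

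Low-rank and computation-aware filters also approximate the covariance [6, 7]. For Gaussian process PDE solvers there are sparse factorizations of space–time precision matrices [8] and of inverse kernel matrices [9]. To our knowledge, none of these works bounds the cost of the exact posterior by that of classic time stepping, uniformly in the stiffness. This paper proves such a bound by using classic integrators as preconditioners for the whole smoothing problem.

**Contributions.** The main result is Theorem 1, which gives the exact posterior of both solver families at polylogarithmic overhead. It rests on two structural results. For exponential priors, the residuals of a classic multistep method whiten the data (Proposition 2). For the Wiener prior, the posterior covariance is equivalent, up to logarithms, to that of a sum of damped, randomly perturbed classic solvers (Propositions 3 and 4). Theorem 5 treats non-linear problems, and Theorem 6 shows that filtering is more expensive than smoothing.

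Several ideas are borrowed. Forward and adjoint time stepping are familiar preconditioners in optimal control and data assimilation [10, 11]. Our sum over levels follows the pattern of additive multilevel preconditioners [12], and randomly perturbed integrators appear in [13]. The link between ODE filters and Nordsieck methods is from [1].

## 2 Probabilistic ODE solutions as orthogonal projections

Consider the initial value problem $\dot y=f(y,t)$, $y(0)=y_0\in\mathbb R^d$, on a grid $0=t_0<\dots<t_N=T$. Write $h_n=t_n-t_{n-1}$, $h=\max_nh_n$ and $\theta_n=h_n/h$. Throughout, the grid is quasi-uniform: $\theta_n\ge\theta>0$.

### 2.1 Gauss–Markov prior

Fix $q\ge1$. On step $n$ the prior is
$$\mathrm dy^{(q)}=\Lambda_ny^{(q)}\,\mathrm dt+\kappa\,\mathrm d\mathcal W,$$
where $\mathcal W$ is a standard Wiener process. The choice $\Lambda_n=0$ is the integrated Wiener process (IWP). For a semi-linear field $f=Ly+F(y,t)$, the choice $\Lambda_n=L$ is the integrated Ornstein–Uhlenbeck process (IOUP) of [3]. Taking $\Lambda_n$ to be a Jacobian of $f$ gives its Rosenbrock variant.

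We use the scaled time $s=t/h$, with $s_n=t_n/h$, and the state $X=(X^0,\dots,X^q)$, where $X^k=E_kX=h^ky^{(k)}$. With $\Omega_nX=(X^1,\dots,X^q,h\Lambda_nX^q)$, define
$$\Phi_n=e^{\theta_n\Omega_n},\qquad Q_n=\int_0^{\theta_n}e^{s\Omega_n}E_q^\top E_qe^{s\Omega_n^\top}\,\mathrm ds=C_nC_n^\top .$$
The initial state $X_0$ is known exactly, and
$$X_n=\Phi_nX_{n-1}+C_n\xi_n,\qquad \xi=(\xi_1,\dots,\xi_N)\sim\mathcal N(0,\sigma^2I),\qquad\sigma=\kappa h^{q+1/2}.\tag{1}$$

For the IWP, $C_n$ is the Cholesky factor, which is a small matrix tensored with $I_d$. For exponential priors we also allow $Q_n$ to be replaced by its Gauss–Legendre approximation on a fixed number $m\ge q$ of nodes, as implemented in [3]. Then $C_n$ consists of $m$ weighted blocks $e^{s\Omega_n}E_q^\top$.

### 2.2 Information operator

The solver conditions on $X_n^1=hf(X_n^0,t_n)$. Linearizing at a point $\bar y_n$ with a matrix $J_n$ gives
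$$H_nX_n:=X_n^1-hJ_nX_n^0=b_n,\qquad b_n=h\big(f(\bar y_n,t_n)-J_n\bar y_n\big).\tag{2}$$
The EK1 uses $J_n=\partial_yf(\bar y_n,t_n)$, and the EKL uses $J_n=L$. Until Section 3.3 we regard $\Lambda_n$, $J_n$ and $b_n$ as given.

### 2.3 Gaussian inference

Let $X^\circ(\xi)$ denote the states (1) started from $X_0=0$. Let $\Pi$ be the orthogonal projector onto
$$V=\{\xi: H_nX_n^\circ(\xi)=0\text{ for all }n\},$$
and let $\hat\xi$ be the minimum-norm solution of (2). The posterior is
$$\xi\sim\mathcal N(\hat\xi,\sigma^2\Pi),\tag{3}$$
and its image under (1) is the distribution computed by the Kalman smoother.

Inference therefore reduces to evaluating $g\mapsto\hat\xi+\Pi g$:

- The choice $g=0$ gives the mean and the global calibration estimate $\hat\sigma^2=|\hat\xi|^2/(Nd)$ of [2].
- A draw $g\sim\mathcal N(0,\sigma^2I)$ gives a joint posterior sample.
- Setting $X_0=0$ and $b=0$ gives products with the covariance.

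Under the assumptions below, products of consecutive $\Phi_n$ have norm $O(N^q)$, so $\|X^\circ\|=O(N^{q+1})$. Passing from $\xi$ to the states thus changes a tolerance only by a power of $N$.

### 2.4 Cost model and conventions

All vector norms $|\cdot|$ are Euclidean, including those of sequences. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $q,m,T,\theta$ and on the parameters $\mu,\beta\ge0$ below. We assume $h\le h_0\le1/2$, where $h_0$ is such a constant. No constant depends on $d$, $\|J_n\|$ or $\|\Lambda_n\|$.

We count two kinds of operations. A *product* applies one of $\Phi_n,C_n,\Lambda_n,J_n$, or its transpose, to a vector. With the quadrature factor, products with $\Phi_n$ and $C_n$ are $O(1)$ actions of $\varphi$-functions of $\Lambda_n$ [3, Proposition 1]. A *solve* applies
$$G_n(\tau)=\big(I-\tau(J_n-\mu I)\big)^{-1},\qquad0<\tau\le1,\tag{4}$$
or its transpose. These are the operations in one step of a classic exponential integrator and of the implicit Euler method, respectively. The remaining arithmetic is $O(d)$ per counted operation.

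## 3 Exact posteriors at nearly classic cost

We use one assumption for each solver family.

**Assumption 1 (exponential priors).** For all $n$ and $v$, we have $\langle v,\Lambda_nv\rangle\le\mu|v|^2$ and
$$|(J_n-\Lambda_n)v|+|(\Lambda_{n+1}-\Lambda_n)v|\le\beta\big(|v|+h|\Lambda_nv|\big),$$
where $\Lambda_{N+1}=\Lambda_N$.

If $L$ is dissipative and $\partial_yF$ is bounded, this covers the IOUP with EKL or EK1 linearization and the Rosenbrock variant, for any linearization points.

**Assumption 2 (Wiener prior).** We have $\Lambda_n=0$ and $\langle v,J_nv\rangle\le\mu|v|^2$ for all $n$ and $v$, and
$$\|G_n(\tau)-G_{n-1}(\tau)\|\le\beta h\qquad(2\le n\le N,\ 0<\tau\le1).$$

In words, the implicit Euler propagator is Lipschitz along the trajectory. The identities
$$\begin{aligned}G_n(\tau)-G_{n-1}(\tau)&=\tau G_n(\tau)(J_n-J_{n-1})G_{n-1}(\tau),\\ \tau G_n(\tau)&=\big(I-(1-\tau)G_n(\tau)\big)G_n(1)\end{aligned}\tag{5}$$
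show that this holds if either $G_n(1)(J_n-J_{n-1})$ or $(J_n-J_{n-1})G_{n-1}(1)$ has norm at most $\beta h/2$. The stiff part may therefore vary in time. Neither symmetry nor a sector condition is required.

**Theorem 1 (Cost of the exact posterior).** *Given $g$ and $\varepsilon\in(0,1/2)$, a deterministic algorithm computes $\tilde\xi$ with*
$$|\tilde\xi-(\hat\xi+\Pi g)|\le\varepsilon\big(|\hat\xi|+|g|\big),\tag{6}$$
*using*

*(a) $O(N\log(1/\varepsilon))$ products and $O(Nd)$ memory under Assumption 1;*

*(b) $O(N\log^2N\log(N/\varepsilon))$ solves and $O(Nd\log N)$ memory under Assumption 2.*

Both parts use the standard bound for conjugate gradients (CG). If the non-zero eigenvalues have ratio at most $k$, then $O(\sqrt k\log(1/\varepsilon))$ iterations reduce the energy-norm error by a factor $\varepsilon$.

### 3.1 Exponential priors: whitening with a multistep method

Define $D_n$ by $(D_nX)^k=X^{k+1}-h\Lambda_nX^k$ for $0\le k<q$. It extracts the forcing $\dot y-\Lambda_ny$ and its derivatives. Within a step, this forcing is a $(q-1)$-times integrated Wiener process. Its transition matrices $\bar\Phi_n,\bar Q_n$ do not depend on $\Lambda_n$ and are small matrices tensored with $I_d$.

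Put $s_n=n$ for $n<0$. Let $k_n\in\mathbb R^q$ contain the derivatives of orders $0,\dots,q-1$ at $s_n$ of
$$l_n(s)=\prod_{i=1}^{q-1}\frac{s-s_{n-i}}{s_n-s_{n-i}},$$
and identify $k_n$ with $k_n\otimes I_d$. Starting from $Y_0=X_0$, run
$$z_n=b_n-H_n\Phi_nY_{n-1},\qquad Y_n=\Phi_nY_{n-1}+K_nz_n,\qquad K_n=Q_nD_n^\top\bar Q_n^{-1}k_n.\tag{7}$$
This is an exponential multistep method in Nordsieck form, and it propagates no covariance. For $q=1$, exact $Q_n$ and $J_n=\Lambda_n=L$, it has the gain of the exponential trapezoidal rule in [3, Proposition 2].

If the data are generated as $b_n=H_nX_n(\xi)$, the residuals are a linear function $z=\mathcal Z\xi$.

**Proposition 2 (Whitening).** *Under Assumption 1, the eigenvalues of $\mathcal Z\mathcal Z^\top$ lie between two positive constants.*

The proof is in Appendix A. To deduce Theorem 1(a), let $z$ be the residuals of the actual data. The map $b\mapsto z$ is affine and unit lower triangular, so (2) is equivalent to $\mathcal Z\xi=z$. Hence
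$$\hat\xi+\Pi g=g+\mathcal Z^\top(\mathcal Z\mathcal Z^\top)^{-1}(z-\mathcal Zg).$$
A CG iteration consists of one forward and one adjoint pass, each using $O(N)$ products. Its energy-norm error is exactly the error in (6).

### 3.2 The Wiener prior: a sum of damped classic solvers

The Wiener prior contains no information about the dynamics, so the decoupling above is unavailable. We parametrize $V$ instead. Set
$$A_n=h(J_n-\mu I),\qquad G_n=G_n(h),\qquad W_n=G_n-I=A_nG_n,\qquad B_n=\sum_{i=1}^q(-1)^{i-1}W_n^i.$$
The matrix $B_n$ is a bounded substitute for $A_n$. Every state with $H_nX_n=0$ has a unique representation
$$X_n^0=G_nx_n,\qquad X_n^1=(W_n+h\mu G_n)x_n,\qquad X_n^k=B_n^kG_nx_n+u_n^k\quad(2\le k\le q),\tag{8}$$
in which $x_n=(1+h\mu)X_n^0-X_n^1$. Together with $X_0=0$ and $\xi_n=C_n^{-1}(X_n-\Phi_nX_{n-1})$, this defines a linear bijection $(x,u)\mapsto\xi$ onto $V$.

Fix a polynomial $R(\lambda)$ in $(1-\lambda)^{-1}$ that is an A-stable approximation of $e^\lambda$ of order at least $q$. Lemma B.1 constructs one. Let $R_n=R(\theta_nA_n)$ and
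$$(Mx)_n=x_n-R_nx_{n-1},\qquad x_0=0.$$
Inverting $M$ means running a classic one-step method, with $O(1)$ solves per step. We write $A$ and $W$ for the block-diagonal matrices with blocks $A_n$ and $W_n$.

**Proposition 3 (Structure of the EK1 posterior).** *Under Assumption 2, every $\xi\in V$ satisfies*
$$|\xi|\asymp|u|+|x|_{\mathcal E},\qquad |x|_{\mathcal E}:=|Mx|+|W^{q+1}x|+h|x|.\tag{9}$$

The proof is in Appendix B. The term $|Mx|$ describes a classic solver with independent perturbations at each step. The term $|W^{q+1}x|$ says that the posterior also damps a mode of size $|A|\approx2^{-j}$ at the rate
$$\alpha_j=2^{-j(q+1)}$$
per step. This matters for oscillatory modes, which have no damping of their own.

We use one damped solver for each scale. Let $\ell=O(\log N)$ be the largest index with $\alpha_\ell\ge h$. Let $\mathcal G_j=(I-2^jA)^{-1}$, whose blocks are $G_n(2^jh)$, and note that $2^\ell h\le1$. Define $\mathcal S:(u,r_{-1},\dots,r_\ell)\mapsto\xi$ by inserting
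$$x=r_{-1}+\sum_{j=0}^{\ell}\mathcal G_j^{\,q+1}(M+\alpha_jI)^{-1}r_j\tag{10}$$
into (8). Applying $\mathcal S$ or $\mathcal S^\top$ takes $O(N\log N)$ solves.

**Proposition 4 (Spectral equivalence).** *Under Assumption 2, there are constants $c,C>0$ such that*
$$\frac{c}{\log N}\,\Pi\preceq\mathcal S\mathcal S^\top\preceq C\log N\,\Pi.$$

The proof is in Appendix C. It follows that CG for $\min_r|v-\mathcal Sr|$ computes $\Pi v$ within $\varepsilon'|v|$ in $O(\log N\log(1/\varepsilon'))$ iterations.

To deduce Theorem 1(b), we need one solution of (2). Let $\bar X_n$ be the prior mean and put $a_n=G_n(b_n-H_n\bar X_n)$. The states
$$\bar X_n+\big(a_n,(1+h\mu)a_n,0,\dots,0\big)$$
satisfy (2). Call their noise vector $\xi^\flat$. We have $a_n=G_nH_nX_n^\circ(\hat\xi)$ and $\|G_nH_n\|\lesssim1$, so $|\xi^\flat|\lesssim N^{q+1}|\hat\xi|$. Since
$$\hat\xi+\Pi g=\xi^\flat+\Pi(g-\xi^\flat),$$
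a tolerance $\varepsilon'\asymp\varepsilon N^{-q-1}$ gives (6).

### 3.3 Non-linear problems

For non-linear $f$, the linearization points must be computed too. The canonical choice is the maximum a posteriori (MAP) estimate of Tronarp, Särkkä and Hennig [14]:
$$\min|\xi|\quad\text{subject to}\quad X_n^1=hf(X_n^0,t_n),\qquad n=1,\dots,N.\tag{11}$$
They apply the Gauss–Newton method, which repeatedly re-linearizes at the posterior mean, and leave open when it reaches the global optimum.

**Assumption 3.** The field $f$ is continuous and $\Lambda_n=\Lambda$. The solution $y^*$ belongs to $H^{q+1}(0,T)$, has scaled initial derivatives $X_0$, and satisfies
$$\|y^{*(q+1)}-\Lambda y^{*(q)}\|_{L^2}\le\Gamma.$$
On the tube $|y-y^*(t)|\le1/\omega$, the Jacobian $J=\partial_yf$ exists and one of the following holds.

(a) *Exponential prior.* We have $\Lambda=L$, $\langle v,Lv\rangle\le\mu|v|^2$, and
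$$\|J(y,t)-L\|\le\beta,\qquad\|J(y,t)-J(y',t)\|\le\omega|y-y'|.$$

(b) *Wiener prior.* We have $\Lambda=0$ and $\langle v,J(y,t)v\rangle\le\mu|v|^2$. With $J^*(t)=J(y^*(t),t)$ and $G^*(t)=((1+\mu)I-J^*(t))^{-1}$,
$$\|G^*(t)(J^*(t')-J^*(t))\|\le\beta|t-t'|,\qquad\|G^*(t)(J(y,t)-J(y',t))\|\le\omega|y-y'|.$$

Condition (b) is modeled on the affine-invariant Lipschitz conditions for Newton's method [15]. It allows the non-linearity itself to be stiff.

**Theorem 5 (Cost of the non-linear solver).** *There is a constant $c>0$ such that, under Assumption 3 and $\varrho:=\omega\Gamma h^{q-1}\le c$, the following hold.*

1. *Problem (11) has a unique global minimizer $\xi_{\rm MAP}$. Let $\Pi_{\rm MAP}$ be the projector of the problem linearized there.*
2. *The vector $\xi_{\rm MAP}+\Pi_{\rm MAP}g$ can be computed within $\varepsilon(\Gamma h^{q+1/2}+|g|)$, without an initial guess. This takes $O(N\log(1/\varepsilon))$ evaluations of $f$, together with $O(N\log^2(N/\varepsilon))$ products in case (a), or $O(N\log^2N\log^2(N/\varepsilon))$ solves in case (b).*
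3. *The usual EK1 smoother with the same prior has a mean within $O(\varrho\Gamma h^q)$ of the MAP states at every grid point. Its projector is within $O(\varrho)$ of $\Pi_{\rm MAP}$.*

The proof is in Appendix D. For a fixed problem and $q\ge2$, we have $\varrho\to0$ as $h\to0$.

### 3.4 Filtering is more expensive than smoothing

Our algorithms never compute the filtering means $\mathbb E[X_n\mid b_1,\dots,b_n]$, and this is necessary. Call a *query* any evaluation $(n,\phi,v)\mapsto\phi(J_n)v$ or $\phi(J_n)^\top v$, where $\phi$ is a matrix function. Jacobian products, solves and exponentials are all queries.

**Theorem 6 (Lower bound for filtering).** *Let $q=1$, $\Lambda_n=0$, $t_n=n/N$ and $X_0=0$, with $N$ sufficiently large. Consider a deterministic algorithm that accesses the $J_n$ only through queries. Suppose it returns every filtering mean within $N^{-6}$ whenever $|b_n|\le1$ and Assumptions 1 and 2 hold with $\mu=0$, $\beta=2$. Then on some instance it makes at least*
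$$\tfrac15N\min\{d,\lfloor N/4\rfloor\}$$
*queries.*

The proof is in Appendix E. On these instances $|\hat\xi|\lesssim\sqrt N$ by Lemma A.2, so Theorem 1(a) gives all *smoothing* means to the same accuracy with $O(N\log N)$ queries. The lower bound is sharp up to a logarithm: one can either read all matrices with $Nd$ queries or solve $N$ truncated smoothing problems.

## 4 Examples

### 4.1 Reaction–diffusion models

Let $\dot y=-\mathcal Ly+F(y)$, where $\mathcal L$ is a weighted graph Laplacian and $F$ applies a $C^2$ function entrywise. If the entries of $y^*$ and $\dot y^*$ are bounded, Assumption 3(b) holds with $\mu,\beta,\omega$ independent of $d$ and $\|\mathcal L\|$. If the entries of $y^{*(q+1)}$ are bounded too, then $\Gamma=O(\sqrt d)$, and Theorem 5 requires $h^{q-1}\sqrt d$ to be small.

In one space dimension, as in [3], each solve is tridiagonal. The MAP estimate and each sample from its Gaussian posterior then cost $O(Nd\log^4(N/\varepsilon))$ operations, in place of $O(Nd^3)$.

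On any graph with $e$ edges, the matrices inverted in (4) are symmetric and diagonally dominant. They can be solved to relative accuracy $\delta$ in the energy norm in expected time $(d+e)\log^{O(1)}d\,\log(1/\delta)$ [16]. This gives (6) in expected time
$$N(d+e)\operatorname{polylog}(N,d,\|\mathcal L\|,1/\varepsilon).$$
To see that inexact solves suffice, replace CG by the iteration $v\mapsto v-\mathcal S\mathcal S^\top v/(C\log N)$. It is non-expansive and converges to $(I-\Pi)v$ at rate $1-\Omega(\log^{-2}N)$. Each pass in (10) amplifies its local errors by at most $1/h$, and the other stages have bounded coefficients. Hence $\delta=\varepsilon/\operatorname{poly}(N,\|\mathcal L\|,\log(1/\varepsilon))$ is enough.

### 4.2 Oscillatory problems with variable coefficients

Let $\dot y=J(t)y+F(t)$, with $J(t)$ dissipative and $|\dot J(t)v|\lesssim|v|+|J(t)v|$. This includes skew-symmetric matrices with arbitrarily large frequencies. Gronwall's inequality gives
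$$|(J_n-J_{n-1})v|\lesssim h\big(|v|+|J_{n-1}v|\big),$$
so Assumption 2 follows from (5). The problem is affine, and Theorem 1(b) therefore reproduces the output of the EK1 smoother itself.

## 5 Limitations

**Grids and constants.** The proofs require a quasi-uniform grid and a globally calibrated scalar diffusion. They assume exact arithmetic, and the constants can grow quickly with $q$, $\mu T$ and $\beta T$. We report no numerical experiments.

**Outputs.** The covariance is available through products and samples. A table of all marginal variances must be estimated from samples or computed entry by entry.

**Scope.** Theorem 5 concerns exact linearization with a fixed prior. For the EKL and Rosenbrock variants on non-linear problems, Theorem 1 takes the linearization points as input. Theorem 6 concerns deterministic algorithms at high accuracy and does not exclude useful approximate filters.

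## 6 Conclusion

The cubic cost of stiff probabilistic ODE solvers is not inherent in their posterior. For probabilistic exponential integrators and for the EK1, polylogarithmically many passes of a classic method recover that posterior with all its correlations. No dense covariance or matrix exponential has to be formed. Fast linear solvers and exponential-action routines developed for classic integrators therefore carry over to probabilistic ones.

## References

[1] M. Schober, S. Särkkä, P. Hennig. A probabilistic model for the numerical solution of initial value problems. *Stat. Comput.*, 2019.

[2] F. Tronarp, H. Kersting, S. Särkkä, P. Hennig. Probabilistic solutions to ordinary differential equations as nonlinear Bayesian filtering: a new perspective. *Stat. Comput.*, 2019.

[3] N. Bosch, P. Hennig, F. Tronarp. Probabilistic exponential integrators. *NeurIPS*, 2023.

[4] N. Krämer, N. Bosch, J. Schmidt, P. Hennig. Probabilistic ODE solutions in millions of dimensions. *ICML*, 2022.

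[5] N. Bosch. Stable and scalable probabilistic numerical solvers for stiff and high-dimensional ODEs. arXiv:2606.08203, 2026.

[6] J. Schmidt, P. Hennig, J. Nick, F. Tronarp. The rank-reduced Kalman filter. *NeurIPS*, 2023.

[7] M. Pförtner, J. Wenger, J. Cockayne, P. Hennig. Computation-aware Kalman filtering and smoothing. arXiv:2405.08971.

[8] T. Weiland, M. Pförtner, P. Hennig. Flexible and efficient probabilistic PDE solvers through Gaussian Markov random fields. *AISTATS*, 2025.

[9] Y. Chen, H. Owhadi, F. Schäfer. Sparse Cholesky factorization for solving nonlinear PDEs via Gaussian processes. *Math. Comp.*, 2025.

[10] J. Pearson, M. Stoll, A. Wathen. Regularization-robust preconditioners for time-dependent PDE-constrained optimization problems. *SIAM J. Matrix Anal. Appl.*, 2012.

[11] M. Fisher, S. Gürol. Parallelization in the time dimension of four-dimensional variational data assimilation. *Q. J. R. Meteorol. Soc.*, 2017.

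[12] J. Bramble, J. Pasciak, J. Xu. Parallel multilevel preconditioners. *Math. Comp.*, 1990.

[13] P. Conrad, M. Girolami, S. Särkkä, A. Stuart, K. Zygalakis. Statistical analysis of differential equations: introducing probability measures on numerical solutions. *Stat. Comput.*, 2017.

[14] F. Tronarp, S. Särkkä, P. Hennig. Bayesian ODE solvers: the maximum a posteriori estimate. *Stat. Comput.*, 2021.

[15] P. Deuflhard. *Newton Methods for Nonlinear Problems*. Springer, 2004.

[16] D. Spielman, S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.*, 2014.

[17] E. Hairer, G. Wanner. *Solving Ordinary Differential Equations II*. Springer, 1996.

[18] M. Hochbruck, A. Ostermann. Exponential multistep methods of Adams-type. *BIT*, 2011.

[19] J. Verwer. On generalized linear multistep methods with zero-parasitic roots and an adaptive principal root. *Numer. Math.* 27, 1977.

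---

# Appendix

## A Proof of Proposition 2: Whitening

### A.1 Auxiliary results

Along the flow $X'=\Omega_nX$, the vector $\zeta=D_nX$ satisfies $(\zeta^k)'=\zeta^{k+1}$, where $\zeta^q:=0$. Noise in the last block of $X$ enters only the last block of $\zeta$. Therefore
$$D_n\Phi_n=\bar\Phi_nD_n,\qquad D_nQ_nD_n^\top=\bar Q_n.$$
The second identity also holds under quadrature, because its integrand is a polynomial of degree $2q-2$.

Since $\|e^{t\Lambda_n}\|\le e^{\mu t}$, both $\Phi_n$ and $C_n$ are bounded. The matrix $U_n=C_n^\top D_n^\top\bar Q_n^{-1}$ satisfies
$$D_nC_nU_n=I,\qquad\|U_n\|^2=\|\bar Q_n^{-1}\|\lesssim1,\qquad K_n=C_nU_nk_n.$$
Variation of constants in $(X^k)'=h\Lambda_nX^k+\zeta^k$ gives
$$|\Phi_nX|\le e^{\mu h}|X|+O(|D_nX|).\tag{A.1}$$
For $k<q$ we have $h\Lambda_nX^k=X^{k+1}-(D_nX)^k$. Assumption 1 thus gives
$$|(D_{n+1}-D_n)X|+|H_nX-(D_nX)^0|\lesssim h\big(|X|+|D_nX|\big).\tag{A.2}$$

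Let $\iota$ embed $\mathbb R^d$ as block $0$ of $\mathbb R^{qd}$, and set $D_0=D_1$. The errors $e_n=X_n-Y_n$ of (7) obey
$$e_0=0,\qquad e_n^-=\Phi_ne_{n-1}+C_n\xi_n,\qquad e_n=e_n^--K_nz_n,\tag{A.3}$$
with $z_n=H_ne_n^-$. In both lemmas below we write $a_n=|e_n|$ and $c_n=|D_ne_n|$.

**Lemma A.1.** *For every $\xi$, we have $|\mathcal Z\xi|\lesssim|\xi|$ and $|e_n|\lesssim\sum_{i\le n}|\xi_i|$.*

*Proof.* Put $\rho_n=|\xi_n|+h(a_{n-1}+c_{n-1})$. By (A.2),
$$D_ne_n^-=\bar\Phi_nD_{n-1}e_{n-1}+O(\rho_n),\qquad z_n=\iota^\top\bar\Phi_nD_{n-1}e_{n-1}+O(\rho_n).$$
Since $D_nK_n=k_n$,
$$D_ne_n=(I-k_n\iota^\top)\bar\Phi_nD_{n-1}e_{n-1}+O(\rho_n).$$

Identify vectors of derivatives with polynomials of degree below $q$. The matrix on the right then acts as $p\mapsto p-p(s_n)l_n$. It sets the value at $s_n$ to zero and preserves the values at the previous $q-1$ nodes. After $q$ consecutive steps the polynomial has $q$ zeros, so any product of $q$ consecutive matrices vanishes. Thus
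$$c_n\lesssim\sum_{n-q<i\le n}\rho_i.$$

We also have $|z_n|\lesssim c_{n-1}+\rho_n$, and (A.1) gives $a_n\le a_{n-1}+O(c_{n-1}+\rho_n)$. Summing yields $a_n+c_n\lesssim\sum_{i\le n}\rho_i$. The discrete Gronwall inequality now gives
$$a_n+c_n\lesssim\sum_{i\le n}|\xi_i|\le\sqrt N|\xi|.$$
Consequently $|z|\lesssim|\rho|\lesssim(1+hN)|\xi|\lesssim|\xi|$. ∎

**Lemma A.2.** *For any sequences $z$ and $r$, there is a $\xi$ for which (A.3) satisfies $H_ne_n^-=z_n+r_n$ for all $n$. If $r=0$, then $|\xi|\lesssim|z|$. If $z=0$, then*
$$\max_n|\xi_n|+h\max_n|e_n|\lesssim\max_n|r_n|.$$

*Proof.* Take $\xi_n=U_n(k_nz_n+\iota\gamma_n-\bar\Phi_nD_ne_{n-1})$, with $\gamma_n\in\mathbb R^d$ to be chosen. Then $D_ne_n^-=k_nz_n+\iota\gamma_n$, $D_ne_n=\iota\gamma_n$, and
$$e_n=\Phi_ne_{n-1}+C_nU_n(\iota\gamma_n-\bar\Phi_nD_ne_{n-1}).$$
The requirement becomes $\gamma_n+(H_n-\iota^\top D_n)e_n^-=r_n$. By (A.2), this is a linear system for $\gamma_n$ with matrix $I+O(h)$, so it is solvable. Using (A.1) and (A.2), we obtain
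$$\begin{aligned}
c_n&\lesssim|r_n|+h(|z_n|+a_{n-1}+c_{n-1}),\\
a_n&\le a_{n-1}+O(ha_{n-1}+c_{n-1}+c_n),\\
|\xi_n|&\lesssim|z_n|+ha_{n-1}+c_{n-1}+c_n.
\end{aligned}$$
Gronwall's inequality gives $\max_n(a_n+c_n)\lesssim\sum_n(|r_n|+h|z_n|)$. Substituting this into the first and third lines proves both bounds. ∎

### A.2 Proof of Proposition 2

Lemma A.1 bounds $\|\mathcal Z\|$. Lemma A.2 with $r=0$ gives every $z$ a preimage of norm $O(|z|)$, which bounds the smallest eigenvalue from below. ∎

## B Proof of Proposition 3: Structure of the EK1 posterior

### B.1 Auxiliary results

We use von Neumann's inequality [17, Section IV.11]. If $\langle v,Av\rangle\le0$ for all $v$, and $\phi$ is rational and bounded on $\operatorname{Re}\lambda\le0$, then
$$\|\phi(A)\|\le\sup_{\operatorname{Re}\lambda\le0}|\phi(\lambda)|.$$
Write $w(\lambda)=\lambda/(1-\lambda)$, so that $W_n=w(A_n)$. The inequality shows that $G_n(\tau)$ and $G_n(\tau)-I$ are contractions.

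**Lemma B.1.** *There is a real polynomial $R$ in $(1-\lambda)^{-1}$ such that $R(\lambda)=e^\lambda+O(\lambda^{q+1})$ and $|R|\le1$ on $\operatorname{Re}\lambda\le0$.*

*Proof.* Choose $k$ with $2k\ge q+1$. Let $P=P_1/P_2$ be the Padé approximant of $e^\lambda$ with degrees $(k-1,k)$. It has order $2k-1$ and is A-stable [17, Section IV.4].

The polynomial $|P_2(ix)|^2-|P_1(ix)|^2$ has degree $2k$, has a positive leading coefficient, and is $O(x^{2k})$ at zero. It is therefore a positive multiple of $x^{2k}$. It follows that $|P|\le1-c|w|^{2k}$ on the imaginary axis for some $c>0$.

As a function of $w$, $P$ is holomorphic near the closed disc $|w+\frac12|\le\frac12$, which corresponds to the left half-plane. Write $P=p+w^{2k}\phi$, where $p$ is a polynomial and $\phi$ is holomorphic near the disc. Replace $\phi$ by a Taylor polynomial about $-\frac12$ whose error on the disc is at most $c$. The result has modulus at most one on the boundary, and hence inside. It has the required order, and $w=(1-\lambda)^{-1}-1$. ∎

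In particular, $\|R_n\|\le1$. Write $\equiv$ for equality up to a uniformly bounded matrix times $W_n^{q+1}$. Then
$$B_nG_n\equiv W_n,\qquad(I-B_n)G_n\equiv I,\qquad(I-B_n)W_n\equiv B_n,\qquad B_n^{q+1}\equiv0,\tag{B.1}$$
$$R_n\equiv\sum_{i=0}^q\frac{(\theta_nB_n)^i}{i!}.\tag{B.2}$$
The relations (B.1) follow from the geometric sum. For (B.2), note that $\lambda=w/(1+w)$, so the function defining $B_n$ is $\lambda+O(\lambda^{q+1})$. The difference of the two sides is therefore a rational function that is bounded on the half-plane and is $O(\lambda^{q+1})$ at zero, uniformly in $\theta_n$. Divide by $w^{q+1}$ and apply von Neumann's inequality.

### B.2 Proof of Proposition 3

Let $X=X^\circ(\xi)$. For $n\le0$, set $X_n=0$, $\xi_n=0$, $s_n=n$ and $J_n=J_1$. Put
$$\delta_n=|u_n|+|W_n^{q+1}x_n|+h|x_n|.$$

**Upper bound.** By (8) and (B.1), we have $X_n^k=B_n^kG_nx_n+O(\delta_n)$ for all $0\le k\le q$. Assumption 2 then gives
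$$X_{n-1}^k=B_n^kG_nx_{n-1}+O(\delta_{n-1}),\qquad|W_n^{q+1}x_{n-1}|\lesssim\delta_{n-1}.$$
Insert these into $(\Phi_nX)^k=\sum_{i=0}^{q-k}\theta_n^iX^{k+i}/i!$ and use (B.1) and (B.2). This yields
$$(C_n\xi_n)^k=B_n^kG_n(Mx)_n+O(\delta_{n-1}+\delta_n).\tag{B.3}$$
Since $C_n^{-1}$ is bounded, $|\xi|\lesssim|u|+|x|_{\mathcal E}$.

**Local lower bound.** Write $\approx$ for equality up to $O(\rho_n)$, where
$$\rho_n=\sum_{i=n-q-1}^n\big(|\xi_i|+h|X_i|\big).$$
Let $p$ be the polynomial of degree at most $q$ whose derivatives at $s_n$ are $X_n$. For $n-q\le i\le n$, its derivatives at $s_i$ are $\approx X_i$.

Multiplying the constraint at $s_i$ by $G_i$ gives $G_iX_i^1-W_iX_i^0=h\mu G_iX_i^0$. By Assumption 2, the polynomial $G_np'-W_np$ is therefore $\approx0$ at $q+1$ separated nodes. Lagrange's formula bounds all its derivatives at $s_n$, so
$$G_nX_n^{k+1}\approx W_nX_n^k\qquad(0\le k\le q),\qquad X_n^{q+1}:=0.\tag{B.4}$$

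Iterating (B.4) gives $W_n^{q+1-k}X_n^k\approx0$. Hence $W_n^{q+1}X_n^k\approx0$ for every $k$, and also $W_n^{q+1}x_n\approx0$. Multiplying (B.4) by $I-B_n$ and using (B.1) now gives $X_n^{k+1}\approx B_nX_n^k$. Thus $u_n\approx0$, and so $\delta_n\lesssim\rho_n$. The same argument at $n-1$ gives $\delta_{n-1}\lesssim\rho_n$.

By (B.3) with $k=0$, we get $G_n(Mx)_n\approx0$. Since $R_n$ commutes with $W_n$, we also get $W_n^{q+1}(Mx)_n\approx0$. The relation $(I-B_n)G_n\equiv I$ then proves
$$|(Mx)_n|+\delta_n\lesssim\rho_n.\tag{B.5}$$

**Summation.** As $\|R_n\|\le1$, (B.5) implies
$$|X_n|\lesssim|x_n|+|u_n|\lesssim\sum_{i\le n}\big(|\xi_i|+h|X_i|\big).$$
Absorb the term $h|X_n|$ and apply Gronwall's inequality to obtain
$$|X_n|\lesssim\sum_{i\le n}|\xi_i|.\tag{B.6}$$
Hence $h|X|\lesssim hN|\xi|\lesssim|\xi|$, and therefore $|\rho|\lesssim|\xi|$. Squaring and summing (B.5) completes the proof. ∎

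## C Proof of Proposition 4: Spectral equivalence

Since $R_n$ commutes with $G_n(\tau)$, Assumption 2 gives
$$\|M\mathcal G_j-\mathcal G_jM\|\le\beta h.\tag{C.1}$$
The commutator of $M$ with any fixed polynomial in $\mathcal G_j$ and $\mathcal G_{j+1}$ is thus $O(h)$, uniformly in $j$.

**Upper bound.** Because $I-M$ is a contraction,
$$\|(M+\alpha_jI)^{-1}\|\le\alpha_j^{-1}\le h^{-1},\qquad\|M(M+\alpha_jI)^{-1}\|\le2.$$
Also $W\mathcal G_j=2^{-j}\mathcal G_0(\mathcal G_j-I)$, so $\|W^{q+1}\mathcal G_j^{q+1}\|\le\alpha_j$. Together with (C.1), these bounds show that the $j$-th term of (10) has $\mathcal E$-norm $O(|r_j|)$. The same holds for $r_{-1}$. Proposition 3 and the Cauchy–Schwarz inequality give $\|\mathcal S\|^2\lesssim\ell+2$.

**Lower bound.** By Hermite interpolation, choose a polynomial $\chi(t)$ divisible by $t^{q+1}$ such that $1-\chi(t)$ is divisible by $(1-t)^{q+1}$. Any $x$ decomposes as
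$$x=\big(I-\chi(\mathcal G_0)\big)x+\sum_{j=0}^{\ell-1}\big(\chi(\mathcal G_j)-\chi(\mathcal G_{j+1})\big)x+\chi(\mathcal G_\ell)x.$$
Call the first term $r_{-1}$. Since $I-\mathcal G_0=-W$, we have $|r_{-1}|\lesssim|W^{q+1}x|$. Write the remaining terms as $\mathcal G_j^{q+1}v_j$ for $0\le j\le\ell$.

For $j<\ell$, we have $v_j=\psi(2^jA)x$, where
$$\psi(\lambda)=\frac{\chi(g_1)-\chi(g_2)}{g_1^{q+1}},\qquad g_1=\frac1{1-\lambda},\qquad g_2=\frac1{1-2\lambda}.$$
The identity $g_2/g_1=(1+g_2)/2$ shows that $\psi$ is a fixed polynomial in $g_1$ and $g_2$. By (C.1),
$$|Mv_j|\lesssim|Mx|+h|x|.$$
Moreover, $\psi$ vanishes to order $q+1$ at zero. On the left half-plane this gives
$$|\psi(2^j\lambda)|\lesssim\min\{1,2^j|\lambda|\}^{q+1}\lesssim\big(2^j|w(\lambda)|\big)^{q+1}.$$
Von Neumann's inequality, applied to $\psi(2^j\lambda)/w(\lambda)^{q+1}$, yields $\alpha_j|v_j|\lesssim|W^{q+1}x|$.

The vector $v_\ell$ is a fixed polynomial in $\mathcal G_\ell$ applied to $x$. It obeys the same bound on $|Mv_\ell|$, and $\alpha_\ell|v_\ell|\lesssim h|x|$ because $\alpha_\ell<2^{q+1}h$.

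Setting $r_j=(M+\alpha_jI)v_j$ now represents $x$ in the form (10), with $|r_j|\lesssim|x|_{\mathcal E}$ for every $j$. By Proposition 3, each $\xi\in V$ has a preimage under $\mathcal S$ of squared norm $O((\ell+2)|\xi|^2)$. The range of $\mathcal S$ is therefore exactly $V$, and the two bounds prove the proposition. ∎

## D Proof of Theorem 5: Cost of the non-linear solver

Rescale $y$ so that $\omega=1$. Put $\epsilon=\Gamma h^q=\varrho h$ and $\|\xi\|=\sqrt N|\xi|$. For a sequence of constraint residuals, define
$$[r]=h^{-1}\max_n|r_n|\quad\text{in case (a)},\qquad[r]=h^{-2}\max_n|G^*(t_n)r_n|\quad\text{in case (b)}.$$
We consider linearization points with $\delta:=\max_n|\bar y_n-y^*(t_n)|\le h$.

### D.1 Auxiliary results

In case (a), Assumption 1 holds. In case (b), Assumption 3 gives
$$G_n(1)=(I+O(h))G^*(t_n),\qquad G^*(t_n)=(I+O(h))G^*(t_{n-1}).$$
Splitting $J_n-J_{n-1}$ through $J^*(t_n)$ and $J^*(t_{n-1})$ shows that $\|G_n(1)(J_n-J_{n-1})\|\lesssim h$. By (5), Assumption 2 holds with a uniform constant.

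**Lemma D.1.** *For every $r$ there is a $\xi$ with $H_nX_n^\circ(\xi)=r_n$ and $\|\xi\|\lesssim[r]$. Moreover, for every $\xi$ and $n$,*
$$\max_{i\le\min(n+1,N)}|X_i^\circ(\xi)|\lesssim\|\xi\|+\big[(H_iX_i^\circ(\xi))_{i\le n}\big].\tag{D.1}$$

*Proof.* In case (a), use Lemma A.2 with $z=0$. In case (b), take the states $(a_n,h(1+\mu)a_n,0,\dots,0)$ with $a_n=G_n(1)r_n/h$. In both cases $\|\xi\|$ and the states are $O([r])$.

Subtracting such a solution reduces (D.1) to the case of zero residuals up to step $n$. There it follows from Lemma A.1, where now $e_i=X_i^\circ$, or from (B.6). Both use only the first $n$ constraints. Step $n+1$ follows from (1). ∎

Let $X_n^*$ be the scaled derivatives of $y^*$ at $t_n$, and put
$$\nu_n=h^{q+1/2}\|y^{*(q+1)}-\Lambda y^{*(q)}\|_{L^2(t_{n-1},t_n)}.$$
Then $\sum_n\nu_n\le\sqrt N|\nu|\lesssim\epsilon$.

**Lemma D.2.** *There is a $\xi^*$ with $\|\xi^*\|+\max_n|X_n(\xi^*)-X_n^*|\lesssim\epsilon$. Its residual $r$ in (2) satisfies $[r]\lesssim\epsilon+\delta^2/h$.*

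*Proof.* By variation of constants, $p_n=X_n^*-\Phi_nX_{n-1}^*$ satisfies $|p_n|+|D_np_n|\lesssim\nu_n$. Write $\Delta_n=X_n(\xi^*)-X_n^*$.

In case (b), take $\xi_n^*=C_n^{-1}p_n$, so that $\Delta_n=0$. In case (a), take $\xi_n^*=U_nD_np_n$. Since $D_n$ is constant, $D_n\Delta_n=0$ by induction. Then (A.1) gives $|\Delta_n|\lesssim\epsilon$, and (A.2) gives $|H_n\Delta_n|\lesssim h\epsilon$.

The rest of the residual is $h$ times the Taylor remainder of $f$ at $\bar y_n$, evaluated at $y^*(t_n)$. It contributes $O(\delta^2/h)$ to $[r]$. ∎

**Lemma D.3 (Starting values).** *For sufficiently small $\varrho$, points $y_n$ with $\max_n|y_n-y^*(t_n)|\lesssim\epsilon$ can be computed with $O(N)$ evaluations of $f$ and $O(N)$ products or solves.*

*Proof.* Take $y_0,\dots,y_q$ from the prior mean. Their errors are $O(\nu_1+\dots+\nu_q)$. For $n>q$ we give a method whose errors $e_n=y_n-y^*(t_n)$ satisfy
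$$|e_n|\le|e_{n-1}|+O\Big(h\sum_{i=1}^{q+1}|e_{n-i}|+\sum_{i=0}^q\nu_{n-i}\Big),\tag{D.2}$$
provided all evaluation points lie within $h$ of the solution. Gronwall's inequality then gives errors $O(\epsilon)=O(\varrho h)$, so the proviso holds by induction.

In case (a), use the $q$-step exponential Adams method [18]. It inserts the interpolant of the previous $q$ values of $F=f-Ly$ into the variation-of-constants formula. The interpolation error for $\dot y^*-Ly^*$ and the bound $\|\partial_yF\|\le\beta$ give (D.2).

In case (b), use a rational analogue, of the type studied in [19]. Let $l_0,\dots,l_q$ here denote the Lagrange basis for $s_n,\dots,s_{n-q}$, and set
$$p_i=-\sum_{k=0}^q\lambda^{-k-1}l_i^{(k)},\qquad c_i(\lambda)=p_i(s_n)-R(\theta_n\lambda)p_i(s_{n-1}).$$
Since $p_i'-\lambda p_i=l_i$, every polynomial $p$ of degree at most $q$ satisfies
$$p(s_n)=R(\theta_n\lambda)p(s_{n-1})+\sum_{i=0}^qc_i(\lambda)(p'-\lambda p)(s_{n-i}).\tag{D.3}$$
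Variation of constants also gives
$$c_i(\lambda)=\int_{s_{n-1}}^{s_n}e^{\lambda(s_n-s)}l_i(s)\,\mathrm ds+\big(e^{\theta_n\lambda}-R(\theta_n\lambda)\big)p_i(s_{n-1}).$$
So $c_i$ has no pole at zero, and by its definition it is $O(1/\lambda)$ at infinity. It is therefore a polynomial of bounded degree in $(1-\theta_n\lambda)^{-1}$, and $(1-\lambda)c_i(\lambda)$ is uniformly bounded on the left half-plane.

Let $\tilde y_0$ be the polynomial extrapolation of the previous $q+1$ values to $t_n$. Its error is $O(\sum_{i=1}^{q+1}|e_{n-i}|+\sum_{i=0}^q\nu_{n-i})$. Put $\tilde y_i=y_{n-i}$ for $i\ge1$, take $J_n=J(\tilde y_0,t_n)$, and define
$$y_n=R_ny_{n-1}+\sum_{i=0}^qc_i(A_n)\big(hf(\tilde y_i,t_{n-i})-A_n\tilde y_i\big).$$
By (D.3) and Taylor's theorem, $y^*$ satisfies this recursion up to $O(\sum_{i=0}^q\nu_{n-i})$.

On subtracting, the error of $\tilde y_i$ is multiplied by $hc_i(A_n)(\bar J_i-J_n+\mu I)$, where $\bar J_i$ is the Jacobian averaged between $\tilde y_i$ and $y^*(t_{n-i})$. By (5), $hc_i(A_n)$ is a bounded matrix times $G_n(1)$. The estimates at the start of this subsection make the multiplier $O(h)$. This proves (D.2). ∎

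### D.2 Proof of Theorem 5

Let $\Psi(\bar y)=(X_n^0(\hat\xi))_n$ be the Gauss–Newton map.

**An invariant ball.** By Lemmas D.1 and D.2, a correction of norm $O(\epsilon+\delta^2/h)$ turns $\xi^*$ into a solution of (2). Minimality of $\hat\xi$, followed by (D.1) for $\hat\xi-\xi^*$, gives
$$\|\hat\xi\|+\max_n|X_n(\hat\xi)-X_n^*|\le C_1(\epsilon+\delta^2/h).\tag{D.4}$$
If only the first $n$ constraints are imposed, the same bound holds up to step $n+1$.

Let $\mathcal B$ be the set of $\bar y$ with $\delta\le K\epsilon$. Here $K\ge\max\{1,4C_1\}$ is a large constant, and $\varrho$ is small enough that $K^2\varrho\le1$. On $\mathcal B$ we have $\delta\le h$, and the right side of (D.4) is at most $2C_1\epsilon$. Thus $\Psi$ maps $\mathcal B$ into the ball of half its radius.

**Contraction.** Take $\bar y,\bar y'\in\mathcal B$ at maximum distance $\eta$, and use primes for the second linearization. For $v\in V$, (D.1) shows that its residual in the primed homogeneous constraints has $[r]\lesssim\eta\|v\|/h$. By Lemma D.1, $v$ lies within $O(\eta\|v\|/h)$ of $V'$. The same holds with the roles exchanged, so
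$$\|\Pi-\Pi'\|\lesssim\eta/h.\tag{D.5}$$

At a point $y$, the two affine approximations of $f$ differ by
$$f(\bar y_n',t_n)-f(\bar y_n,t_n)-J_n(\bar y_n'-\bar y_n)+(J_n'-J_n)(y-\bar y_n').$$
Taking $y=X_n^0(\hat\xi')$ shows that the residual of $\hat\xi'$ in the unprimed constraints has $[r]\lesssim\eta\epsilon/h=\varrho\eta$. Lemma D.1 gives $\|(I-\Pi)(\hat\xi'-\hat\xi)\|\lesssim\varrho\eta$. The other component is
$$\Pi(\hat\xi'-\hat\xi)=(\Pi-\Pi')\hat\xi',$$
which obeys the same bound by (D.4) and (D.5). Applying (D.1),
$$\|\hat\xi'-\hat\xi\|+\max_n|X_n(\hat\xi')-X_n(\hat\xi)|\lesssim\varrho\eta.\tag{D.6}$$
For small $\varrho$, the map $\Psi$ is therefore a contraction on $\mathcal B$ with factor at most $1/2$.

**Global optimality.** The fixed point satisfies the non-linear constraints. The feasible set of (11) is thus non-empty and closed, so minimizers exist. Any minimizer $\xi$ has $\|\xi\|\le2C_1\epsilon$.

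Linearize at its own values $X_n^0(\xi)$. Suppose the first $n$ of them lie within $K\epsilon$ of the solution. Then (D.1), applied to $\xi-\xi^*$, and Lemma D.2 bound the next error by $C_2\epsilon$, with $C_2$ independent of $K$. Choosing $K\ge C_2$, induction places all the values in $\mathcal B$.

The derivative of the constraints is surjective by Lemma D.1. The Lagrange multiplier rule gives $\xi\perp V$, so $\xi$ is the minimum-norm solution of its own linearization. It therefore corresponds to the unique fixed point. This proves part 1.

**Cost.** For $K$ large enough, Lemma D.3 supplies a point of $\mathcal B$. Iterate $\Psi$, using Theorem 1 with tolerance $c'\varepsilon N^{-q-1}$ for a small constant $c'$. Each evaluation has state error $O(c'\varepsilon\epsilon)$, so the iterates remain in $\mathcal B$. After $O(\log(1/\varepsilon))$ iterations they are within $O(c'\varepsilon\epsilon)$ of the fixed point. One further call to Theorem 1, together with (D.5) and (D.6), proves part 2.

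**Comparison with the EK1.** The EK1 linearizes at step $n+1$ at the mean given the first $n$ constraints. By the truncated form of (D.4) and induction, its linearization points lie in $\mathcal B$. Apply (D.5) and (D.6) with $\eta\le2K\epsilon$ to obtain part 3. ∎

## E Proof of Theorem 6: Lower bound for filtering

Here $h=1/N$ and
$$\Phi=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad Q=\begin{pmatrix}1/3&1/2\\1/2&1\end{pmatrix}.$$
In this appendix $K_n$ denotes the exact Kalman gain.

### E.1 Auxiliary results

**Lemma E.1.** *Let $d=1$ and $N/4\le k\le N/2$. Compare the problem $J_n=-1$ with the problem in which only $J_k$ is changed, to $-1-h$. For $k+2\le n\le N$, both gains are bounded and $|K_n-\tilde K_n|\gtrsim h^3$.*

*Proof.* Put $a_n=hJ_n$ and $\pi(a)=1-a+a^2/3$. The filtering covariance is $P_n(1,a_n)^\top(1,a_n)$, with $P_0=0$. The scalar $P_n$ equals the determinant of the predicted covariance divided by the innovation variance:
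$$P_n=\frac{1/12+\pi(-a_{n-1})P_{n-1}}{\pi(a_n)+(a_{n-1}-a_n-a_na_{n-1})^2P_{n-1}}.\tag{E.1}$$
In both problems this gives $P_n\le n/12$.

For $a_{n-1}=a_n=-h$, write (E.1) as $P_n=\Theta(P_{n-1})$. For large $N$, we have $\Theta(0)\ge1/13$ and $\Theta'\ge1-3h$ on $[0,N/12]$. Hence $P_k\gtrsim N$.

At step $k$, the perturbation leaves the numerator unchanged and increases the denominator by at least $h^2-h^3/12$. Therefore $P_k-\tilde P_k\gtrsim h$. At step $k+1$, it decreases the coefficient in the numerator and increases the one in the denominator, so $\tilde P_{k+1}\le\Theta(\tilde P_k)$. All later steps use $\Theta$. It follows that $P_n-\tilde P_n\gtrsim h$ for every $n\ge k$.

Whenever $a_{n-1}=a_n=-h$, the gain has components
$$K_n^0=\frac{1/2+h/3-h^2(1-h)P_{n-1}}{\pi(-h)+h^4P_{n-1}},\qquad K_n^1=1-hK_n^0.\tag{E.2}$$
These are bounded. For large $N$, the derivative of $K_n^0$ with respect to $P_{n-1}$ is at most $-h^2/2$ on $[0,N/12]$. This proves the claim. ∎

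### E.2 Proof of Theorem 6

Let $d'=\min\{d,\lfloor N/4\rfloor\}$ and take $J_n=-I$. Denote the filtering means by $Y_n$. Choose the data recursively so that the innovations $z_n=b_n-H_n\Phi Y_{n-1}$ cycle through the first $d'$ coordinate vectors, each multiplied by $cN^{-2}$. The gains (E.2) are bounded and $\|\Phi^j\|\lesssim N$, so $|Y_n|\lesssim c$. For a small constant $c$, all $|b_n|\le1$.

Suppose that, on this instance, some $J_k$ with $N/4\le k\le N/2$ receives fewer than $d'$ queries. Choose a unit vector $u$ in the span of the first $d'$ coordinate vectors that is orthogonal to all those query vectors. Replace $J_k$ by $-I-huu^\top$.

Both instances satisfy the assumptions, and every query receives the same answer. The algorithm therefore returns the same output, which forces $|Y_n-\tilde Y_n|\le2N^{-6}$ for all $n$.

In the direction $u$, the two filters decouple into the scalar filters of Lemma E.1. For $n\ge k+2$, their means satisfy
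$$Y_n-\tilde Y_n=(I-\tilde K_nH_n)\Phi(Y_{n-1}-\tilde Y_{n-1})+(K_n-\tilde K_n)\langle u,z_n\rangle.$$
Hence $N^{-3}|\langle u,z_n\rangle|\lesssim N^{-6}$ for all such $n$. These steps cover all $d'$ coordinate vectors, so one of them has $|\langle u,z_n\rangle|\ge cN^{-5/2}$. This is a contradiction for large $N$.

Each of at least $N/5$ matrices must therefore receive at least $d'$ queries. ∎
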